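\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A Short Proof of the HyperFL Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypernetwork Federated Learning (HyperFL) trains personalized models while sharing only a hypernetwork. Its main theorem, due to Guo et al., bounds the mean squared gradient of the client losses and is derived from three descent estimates and an estimate of client drift. We show that, for $E\ge3$ local steps per round, the bound follows from Jensen's inequality and one line of arithmetic. The proof keeps the original constant, applies to each client at each step, and needs neither smoothness nor a variance bound. It covers every $E$ for which the theorem is true: we give counterexamples for $E=1$ and $E=2$, and show that the learning-rate condition, which appears only in the original proof, cannot be omitted. The argument also reveals that the bound does not decay with the number of steps. We therefore add a short proof of an $O(1/\sqrt T)$ rate for every $E$, assuming Lipschitz gradients and using the standard stationarity measure for partially personalized models.
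\end{abstract}

\section{Introduction}

Federated Learning (FL) \citep{mcmahan} lets several clients train together while their data stay local. The updates they exchange can nevertheless reveal those data through gradient inversion \citep{zhu}. As a defense, \citet{guo25} introduced HyperFL, in which each client keeps its classifier and an embedding private, and the server averages only a hypernetwork \citep{ha}.

Theorem 1 of that paper bounds the clients' mean squared gradient over $T$ steps by $2\sqrt{LMG^2D/(2T)}$. Its proof applies smoothness to the classifier update, to the hypernetwork and embedding update, and to the aggregation. It then estimates the drift between clients and telescopes the result. This raises the question we study:
\begin{center}
\textit{How much of this analysis does the bound require?}
\end{center}

To answer it, we look first at the right-hand side. The constant $M$ depends on the learning rates, and this dependence forces the right-hand side to be at least $2(E-1)G^2$. The bounded-gradient assumption makes the left-hand side at most $3G^2$. For $E\ge3$, that comparison is the whole proof.

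Our contributions are the following:
\begin{itemize}
\item We prove the HyperFL bound for all $E\ge3$, with the same constant, fewer assumptions, and no averaging over clients or time (Theorem~\ref{thm:main}).
\item We show that the statement as printed is false. It needs a learning-rate condition, and even with the original choice it fails for $E=1$ and $E=2$ (Proposition~\ref{prop:false}).
\item As a separate complement, we prove a rate that does decay as $1/\sqrt T$, for the gradient of the joint objective (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related Work}

\paragraph{Convergence of HyperFL.}
The closest work is \citet{guo25}, from which we take the algorithm, assumptions and notation. \citet{guo26} state the same bound for the extension HyperFL++; our comments on the existing proof concern the earlier paper. We know of no previous proof that avoids a descent argument.

\paragraph{Local SGD.}
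The usual nonconvex analysis of stochastic gradient descent (SGD) telescopes a descent inequality \citep{ghadimi}. For local SGD, it is applied to a virtual averaged iterate \citep{stich,yu}, following the perturbed-iterate method of \citet{mania}. \citet{li} treat periodic averaging as a delayed projection. Theorem~\ref{thm:main} needs none of these tools, whereas Theorem~\ref{thm:rate} is an application of them.

\paragraph{Partial Personalization.}
Models with shared and private parameters are analyzed by \citet{hanzely}, \citet{pillutla} and \citet{chen}. Theorem~\ref{thm:rate} adapts the stationarity measure of \citet{pillutla} to the HyperFL update. Rates of this order are already known for closely related algorithms, and we claim no novelty for the rate or its method.

\section{Method}

We recall HyperFL in the step-by-step form analyzed in the appendix of \citet{guo25}.

\subsection{Problem Formulation}

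There are $m$ clients with weights $w_i>0$ summing to one. Client $i$ holds $x_i=(\phi_i,\varphi_i,\bv_i)$, consisting of a classifier, hypernetwork parameters and an embedding. We write $\cL_i(x_i)$ for its differentiable loss $\cL_i(h(\bv_i;\varphi_i),\phi_i)$, where $h$ is the hypernetwork. Steps are numbered $t=0,\dots,T-1$. All clients start with the same hypernetwork, and $D>0$ satisfies $\cL_i(x_i^0)-\inf\cL_i\le D$ for every $i$.

\subsection{The HyperFL Iteration}

\paragraph{Local Training Procedure.}
At step $t$, client $i$ first sets $\phi_i^{t+1}=\phi_i^t-\eta_g g_{i,\phi}^t$, reaching the point $y_i^t=(\phi_i^{t+1},\varphi_i^t,\bv_i^t)$. It then sets
\[
\varphi_i^{t+1}=\varphi_i^t-\eta_h g_{i,\varphi}^t,\qquad
\bv_i^{t+1}=\bv_i^t-\eta_v g_{i,\bv}^t .
\]
The learning rates are positive, and $\emin=\min\{\eta_g,\frac12\eta_h,\eta_v\}$. The stochastic gradient $g_i^t=(g_{i,\phi}^t,g_{i,\varphi}^t,g_{i,\bv}^t)$ is unbiased: given the history before its sub-step, each block has as its mean the corresponding block of
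\[
\bar g_i^t=\big(\nabla_\phi\cL_i(x_i^t),\ \nabla_\varphi\cL_i(y_i^t),\ \nabla_{\bv}\cL_i(y_i^t)\big).
\]
The original proof also uses this unbiasedness, which holds when each sub-step draws a fresh mini-batch. The vector $\bar g_i^t$ is the one that \citet{guo25} bound in their proof and denote by $\nabla\cL_i^t$ in their theorem.

\paragraph{Global Aggregation.}
Whenever $E$ divides $t+1$, every $\varphi_i^{t+1}$ is replaced by $\sum_j w_j\varphi_j^{t+1}$.

\section{Analysis and Insights}

\subsection{Convergence Analysis}

The original theorem has three assumptions, with constants $L,G>0$ and $\sigma_i\ge0$. Below, $b$ ranges over the three blocks $\phi,\varphi,\bv$.

\begin{assumption}\label{as:smooth}
$\cL_i(y)\le\cL_i(x)+\langle\nabla\cL_i(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $i,x,y$.
\end{assumption}
\begin{assumption}\label{as:var}
$\Ex\|g_{i,b}^t-\bar g_{i,b}^t\|^2\le\sigma_i^2$ for all $i,t,b$.
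\end{assumption}
\begin{assumption}\label{as:bound}
$\Ex\|g_{i,b}^t\|^2\le G^2$ for all $i,t,b$.
\end{assumption}

For any $M$ satisfying
\begin{equation}\label{eq:M}
\eta_g^2+\eta_v^2+(E-1)\eta_h^2+\frac{E-1}{L}\,\eta_h\le M\emin^2,
\end{equation}
it asserts that
\begin{equation}\label{eq:claim}
A_T:=\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{T-1}\Ex\|\bar g_i^t\|^2
\ \le\ B_T:=2\sqrt{\frac{LMG^2D}{2T}} .
\end{equation}
The printed statement places no further condition on the learning rates, but its proof sets $\emin=\sqrt{2D/(LMG^2T)}$. We allow this value and all smaller ones:
\begin{equation}\label{eq:eta}
\emin\le\sqrt{\frac{2D}{LMG^2T}},\qquad\text{equivalently}\qquad LMG^2\emin\le B_T .
\end{equation}

\begin{theorem}\label{thm:main}
Let $E\ge3$, and suppose that Assumption~\ref{as:bound}, \eqref{eq:M} and \eqref{eq:eta} hold. Then
\[
\Ex\|\bar g_i^t\|^2\le2\sqrt{\frac{LMG^2D}{2T}}
\]
for every client $i$ and every step $t$. In particular, \eqref{eq:claim} holds.
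\end{theorem}

Neither \eqref{eq:eta} nor the condition $E\ge3$ can be dropped, even if all three assumptions are imposed.

\begin{proposition}\label{prop:false}
Each of the following occurs under Assumptions~\ref{as:smooth}--\ref{as:bound}, with exact gradients that are $L$-Lipschitz.
\begin{enumerate}
\item[(a)] For one fixed pair of losses, $A_T\ge1/E$ for all $E$, all $T$ and all learning rates. Hence, for every $E$, condition \eqref{eq:M} alone does not imply \eqref{eq:claim}.
\item[(b)] For $E=1$, and also for $E=2$, inequality \eqref{eq:claim} fails in an instance that satisfies \eqref{eq:M} and has equality in \eqref{eq:eta}.
\end{enumerate}
\end{proposition}

The example for $E=2$ has unequal weights, as the original theorem permits; we make no claim about equal weights at $E=2$. The conflict with the original proof arises in its drift estimate. That estimate bounds the squared norm of a sum by the sum of the squared norms, uses $\|a-a'\|^2\le\frac12\|a\|^2+\frac12\|a'\|^2$, and counts $E$ terms as $E-1$. These steps are not valid in general.

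\subsection{A Decaying Rate}

The proof of Theorem~\ref{thm:main} shows that $B_T\ge2(E-1)G^2$. Thus \eqref{eq:claim} is not an $O(1/\sqrt T)$ rate: for $E\ge2$, conditions \eqref{eq:M} and \eqref{eq:eta} force $M$ to grow at least linearly in $T$. By Proposition~\ref{prop:false}(a), no other proof or choice of learning rates can make $A_T$ tend to zero in general.

The obstruction is that clients may disagree about the shared block even at an optimum of the joint objective. The usual remedy is to average that block before taking its norm:
\[
S^t=\sum_i w_i\big(\|\bar g_{i,\phi}^t\|^2+\|\bar g_{i,\bv}^t\|^2\big)
+\Big\|\sum_i w_i\bar g_{i,\varphi}^t\Big\|^2 .
\]
For the next result only, we use smoothness in its standard two-sided form, which implies Assumption~\ref{as:smooth}.

\begin{theorem}\label{thm:rate}
Let $E\ge1$, let every $\nabla\cL_i$ be $L$-Lipschitz, and suppose that Assumption~\ref{as:bound} holds. If $(2E+1)(\eta_g^2+\eta_h^2+\eta_v^2)\le M'\emin^2$ and $\emin=\sqrt{2D/(LM'G^2T)}$, then
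\[
\frac1T\sum_{t=0}^{T-1}\Ex S^t\le2\sqrt{\frac{LM'G^2D}{2T}} .
\]
\end{theorem}

Here $M'$ can be chosen independently of $T$. For example, $\eta_g=\eta_v=\eta_h/2$ allows $M'=6(2E+1)$.

\section{Conclusion}

The HyperFL bound holds in general exactly when $E\ge3$, and in that range it follows directly from the bounded-gradient assumption and the conditions on the learning rates. The proof is short because the bound is weaker than its form suggests. HyperFL does converge at rate $O(1/\sqrt T)$ for losses with Lipschitz gradients, provided stationarity is measured for the joint objective.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each of the three blocks of $\bar g_i^t$ is a conditional expectation of the corresponding block of $g_i^t$. Jensen's inequality and Assumption~\ref{as:bound} therefore give $\Ex\|\bar g_i^t\|^2\le3G^2$. Using in turn $E\ge3$, $\eta_h\ge2\emin$, \eqref{eq:M} and \eqref{eq:eta},
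\[
3G^2\le2(E-1)G^2\le\frac{(E-1)\eta_h}{\emin}\,G^2\le LMG^2\emin\le B_T.\qedhere
\]
\end{proof}

\paragraph{Remark.}
One may prefer to evaluate all three blocks at $x_i^t$. If the second-moment bound holds at all parameter values, the same proof bounds $\Ex\|\nabla\cL_i(x_i^t)\|^2$. Alternatively, suppose that $\nabla\cL_i$ is $L$-Lipschitz and $L\emin\le\frac13$. Since $\Ex\|y_i^t-x_i^t\|^2\le\eta_g^2G^2$, the Minkowski and Cauchy--Schwarz inequalities, followed by \eqref{eq:M} and \eqref{eq:eta}, give
\[
\frac{\Ex\|\nabla\cL_i(x_i^t)\|^2}{G^2}\le1+(\sqrt2+L\eta_g)^2\le4+3L^2\eta_g^2
\le4+\frac{L\eta_g^2}{\emin}\le LM\emin\le\frac{B_T}{G^2}.
\]

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
Take scalar blocks, $h(\bv;\varphi)=(\varphi,\bv)$, exact gradients and $x_i^0=0$. Let $r(s)=|s|$ for $|s|\ge1$ and $r(s)=(1+s^2)/2$ otherwise. For $D\ge1$ and $a_i\in\{-1,0,1\}^3$, put
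\[
\cL_i(x)=r\big(D+\langle a_i,x\rangle\big).
\]
The derivative $r'$ is $1$-Lipschitz and $|r'|\le1$, so all the assumptions hold with $L=3$, $G=1$ and $\sigma_i=0$. The initial gap is at most $r(D)=D$. Moreover, $\nabla\cL_i(x)=a_i$ whenever the argument of $r$ is at least $1$.

\emph{Part (a).}
Take two clients of equal weight, $D=2$, and $a_1=-a_2=(0,1,0)$. Only the hypernetworks move, and $\varphi_2^t=-\varphi_1^t$ by symmetry. Every round therefore starts at the origin, where $\|\bar g_i^t\|=1$. At least $T/E$ of the steps start a round, so $A_T\ge1/E$. If the learning rates and $M$ are fixed, then $B_T\to0$, and \eqref{eq:claim} fails for large $T$.

\emph{Part (b), $E=1$.}
In the same example, take $(\eta_g,\eta_h,\eta_v)=\frac1{12}(1,2,1)$, $M=2$ and $T=96$. Both \eqref{eq:M} and \eqref{eq:eta} are equalities, but $A_T\ge1>\frac12=B_T$.

\emph{Part (b), $E=2$.}
Take three clients with
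\begin{gather*}
w=(\tfrac34,\tfrac18,\tfrac18),\qquad a_1=(0,-1,0),\qquad a_2=a_3=(1,1,1),\\
(\eta_g,\eta_h,\eta_v)=\tfrac1{100}(1,2,1),\qquad M=75,\qquad D=18,\qquad T=1600.
\end{gather*}
Condition \eqref{eq:M} reads $6+\frac{200}3\le75$, condition \eqref{eq:eta} is an equality, and $B_T=\frac94$.

As long as the gradients equal $a_i$, the weighted mean of the hypernetwork gradients is $-\frac12$. At even times we then have $x_1^t=\frac t{100}(0,1,0)$ and $x_2^t=x_3^t=\frac t{100}(-1,1,-1)$, so each argument of $r$ equals $18-t/100\ge2$. The sub-steps of the next round lower it by at most $8/100$ in total. By induction on the rounds, $\bar g_i^t=a_i$ for all $t<T$. Hence $A_T=(1+3+3)/3=\frac73>\frac94$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Stack the clients' vectors into $x^t,y^t,g^t,\bar g^t$, and use the inner product $\langle x,y\rangle=\sum_iw_i\langle x_i,y_i\rangle$. The function $F(x)=\sum_iw_i\cL_i(x_i)$ then has the $L$-Lipschitz gradient $(\nabla\cL_i(x_i))_i$. Aggregation is an orthogonal projection $P$, and $S^t=\|P\bar g^t\|^2$. Let $H$ multiply each block by its learning rate, so that $PH=HP$ and $H\succeq\emin I$. Write $\rms{\cdot}=(\Ex\|\cdot\|^2)^{1/2}$ and $\delta=G(\eta_g^2+\eta_h^2+\eta_v^2)^{1/2}$. By Jensen's inequality and Assumption~\ref{as:bound},
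\[
\rms{H\bar g^t}\le\rms{Hg^t}\le\delta .
\]

The virtual iterate $z^t=Px^t$ satisfies $z^{t+1}=z^t-PHg^t$ at every step. If $s=E\lfloor t/E\rfloor$, then $x^s=z^s$, so $x^t-z^t=-(I-P)\sum_{\tau=s}^{t-1}Hg^\tau$ and $\rms{x^t-z^t}\le(E-1)\delta$. Also, $\bar g^t-\nabla F(x^t)$ is $\nabla F(y^t)-\nabla F(x^t)$ with the classifier blocks set to zero. Therefore
\[
\rms{\nabla F(z^t)-\bar g^t}\le L\rms{z^t-x^t}+L\rms{y^t-x^t}\le EL\delta .
\]
Since $z^t$ is determined before step $t$, smoothness, unbiasedness and Cauchy--Schwarz give
\begin{align*}
\Ex\big[F(z^{t+1})-F(z^t)\big]
&\le-\Ex\langle\nabla F(z^t),PH\bar g^t\rangle+\tfrac12L\delta^2\\
&\le-\Ex\langle P\bar g^t,HP\bar g^t\rangle+(E+\tfrac12)L\delta^2\\
&\le-\emin\Ex S^t+\tfrac12LM'G^2\emin^2 .
\end{align*}
Summing over $t$ and using $F(z^0)-\inf F\le D$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\Ex S^t\le\frac D{\emin T}+\frac{LM'G^2\emin}2
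=2\sqrt{\frac{LM'G^2D}{2T}}.\qedhere
\]
\end{proof}

\end{document}
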